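# A Short Proof of Backward Stability for Lanczos on the Preconditioned Normal Equations with Iterative Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epperly, Greenbaum, and Nakatsukasa showed that the Lanczos method on the preconditioned normal equations, combined with iterative refinement, solves a square linear system backward stably in $O(\log(1/u))$ matrix–vector products, where $u$ is the unit roundoff. Their theorem assumes that the matrix is numerically nonsingular, that the preconditioned matrix has bounded condition number, and that the matrix and preconditioner are applied backward stably. Their proof imports the finite-precision theory of the Lanczos method. This paper gives a short proof of the same theorem from elementary rounding error bounds. The key step is a scalar quantity that each Lanczos iteration conserves up to roundoff. It shows that a diagonal scaling makes the computed tridiagonal matrix diagonally dominant, however much orthogonality has been lost.

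**Key words.** backward stability, Lanczos method, normal equations, preconditioning, iterative refinement

**MSC codes.** 65F08, 65F10, 65G50

## 1. Introduction

Chen [1] reports that Greenbaum has called the proofs in her own landmark analysis of the finite-precision Lanczos method [8] "gory." The difficulty is that the computed Lanczos vectors can be far from orthogonal, so the textbook convergence proof does not apply. Stability theorems for solvers built on Lanczos inherit this difficulty, usually through a citation.

One such theorem is due to Epperly, Greenbaum, and Nakatsukasa [6], who showed that a well-preconditioned Krylov method with iterative refinement is backward stable. We prove their theorem in full, including the part about Lanczos, without studying the loss of orthogonality at all.

### 1.1. Our approach: A conserved quantity

Let $A,P\in\mathbb R^{n\times n}$ be nonsingular, and suppose that

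$$\operatorname{cond}(AP^{-1})\le C \tag{1.1}$$

for an absolute constant $C$. Write $B=AP^{-1}$ and $M=B^\top B$. The method of [6] solves $Ax=b$ by iterative refinement. Each correction comes from running Lanczos on a system $My=c$ and applying $P^{-1}$ to the result.

The hard part of the analysis is to show that the computed Lanczos tridiagonal matrix $T$ is well-conditioned. We do this by measuring the computed Lanczos vectors $v_j$ in the inner product $\langle y,z\rangle=y^\top H^{-1}z$, where $H$ is a positive definite shift of $M$ or $-M$. With $\beta_j$ denoting the off-diagonal recurrence coefficients for $H$, we find that

$$\bigl(\tfrac12-\beta_{j+1}\langle v_j,v_{j+1}\rangle\bigr)^2-\beta_{j+1}^2\langle v_j,v_j\rangle\langle v_{j+1},v_{j+1}\rangle\approx\tfrac14\quad\text{for every } j. \tag{1.2}$$

This relation involves only neighboring vectors, and the rounding errors in it add up without being amplified. Together with Gershgorin's theorem, it locates the spectrum of $T$.

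### 1.2. The main theorem

A vector $\widehat x$ is a *backward stable* solution if

$$(A+\Delta A)\widehat x=b\quad\text{for some }\Delta A\text{ with }\|\Delta A\|\le p\,u\,\|A\|. \tag{1.3}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. As in [6], the prefactor $p$ is a polynomial in $n$ and $\log(1/u)$.

**Informal Theorem 1.1** (Epperly, Greenbaum, and Nakatsukasa). *Suppose that $\kappa=\operatorname{cond}(A)$ satisfies $\kappa u\ll1$ and that (1.1) holds. Suppose also that $A$, $A^\top$, $P^{-1}$, and $P^{-\top}$ are applied backward stably, and that the small tridiagonal systems are solved backward stably. Then $O(\log(1/u)/\log(1/(\kappa u)))$ refinement steps, each with $O(\log(1/(\kappa u)))$ Lanczos iterations, produce a backward stable solution. Each of the four operators is applied $O(\log(1/u))$ times.*

The formal statements are Theorems 2.1 and 2.2, which correspond to Theorems 6.2 and 6.3 of [6]. Like that paper, we leave the polynomial prefactors unspecified, and we do not analyze the LSQR or conjugate gradient implementations of the inner solve.

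### 1.3. Related work

*The original proof.* The analysis in [6], which builds on [7], follows rounding errors through the refinement step one operation at a time. It then views the inner solve as Lanczos in the effective precision $\kappa u$ and quotes an accuracy bound of Musco, Musco, and Sidford [12]. That bound combines an analysis of perturbed Chebyshev recurrences, in the tradition of Druskin and Knizhnerman, with Paige's theorems [13, 14]. In particular, it needs Paige's result that the computed Ritz values lie nearly within the spectral interval of the matrix. We keep the division into inner and outer iterations and the idea of an effective precision. Lemma 2.3 is an exact form of a first-order calculation in [6].

*Locating the Ritz values.* Paige derives his containment result from an analysis of how orthogonality is lost. The simplest alternative we know is Chen's [1]. He proves a commutator relation for the Gram matrix of the Lanczos vectors, dilates them to orthonormal vectors in $\mathbb R^{n(k+1)}$ (for $k$ iterations), and constructs a nearby symmetric matrix on which the recurrence is exact. Knyazev [10] also obtains containment from an enlarged model. These results are sharper than what we need. Lemma 2.6 replaces them with two inner products and a telescoping sum. Some argument is necessary here: for a sufficiently ill-conditioned positive definite matrix, the computed $T$ can be singular [15, Thm. 3].

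*Borrowed ideas.* In exact arithmetic, (1.2) is a classical identity for the Green's function of a Jacobi matrix [16, ch. 6]. The same algebra combines the compatibility conditions for ladder operators of orthogonal polynomials [2], [11, Remark 3]. Our contribution is to observe that the identity survives rounding under local hypotheses alone and that it controls $T$. We are not aware of an earlier use of it for this purpose.

The other ingredients are known, and we reprove them. The local relations of Lemma 2.5 are Paige's [13], and our derivation is essentially the one in [1, sec. 3.1]. Reducing the Lanczos residual to one entry of $T^{-1}$ is standard; see [4]. The decay estimate for that entry is of the type given by Demko, Moss, and Smith [3]. That fixed-precision refinement can stabilize an inaccurate solver goes back to Jankowski and Woźniakowski [9].

### 1.4. Main ideas and outline

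The proof rests on three observations.

1. Grouped in pairs, the four operators act as $B$ and $B^\top$ with relative error about $\kappa u$. Each refinement step therefore contracts the residual.
2. The conserved quantity (1.2) shows that $T$ is well-conditioned.
3. The inverse of a well-conditioned positive definite tridiagonal matrix has an exponentially small corner entry, and this entry governs the Lanczos residual.

Sections 2.1–2.3 give the assumptions and statements. Sections 2.4–2.6 treat the outer iteration, and sections 2.7–2.9 treat the inner one.

## 2. Analysis

### 2.1. Notation and assumptions

Set $x=A^{-1}b$ and $\varepsilon=\kappa u\ge u$. We take $b\ne0$, since otherwise every iterate is zero.

We write $a\lesssim a'$ if $a\le p\,a'$ for a polynomial $p$ in $n$ and $\log(1/u)$. The polynomial may depend on $C$ and on the constants and polynomials in the hypotheses, but never on an iteration index. The symbol $\widetilde O(a)$ stands for a scalar, vector, or matrix of norm $\lesssim a$. Ordinary $O(\cdot)$ hides only constants. The hypothesis $\kappa u\ll1$ means that $p\,\varepsilon\le1$ for a sufficiently large fixed polynomial $p$.

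We assume (1.1), $\kappa u\ll1$, and the following model of computation.

**Operators.** Each computed value of $Az$, $A^\top z$, $P^{-1}z$, or $P^{-\top}z$ is the exact value with $A$ replaced by $A+\widetilde O(u\|A\|)$, or with $P$ replaced by $P+\widetilde O(u\|P\|)$. The perturbation may change from call to call.

**Vector arithmetic.** We use the standard floating-point model without underflow or overflow. It gives the elementary bounds [5, chs. 2–3]

$$\begin{aligned}
\operatorname{fl}(y\pm z)&=y\pm z+\widetilde O(u\|y\pm z\|),\\
\operatorname{fl}(\alpha z)&=\alpha z+\widetilde O(u|\alpha|\|z\|),\\
\operatorname{fl}(y^\top z)&=y^\top z+\widetilde O(u\|y\|\|z\|).
\end{aligned}$$

Normalizing a vector $w\neq0$ produces $\beta>0$ and $v$ with

$$\|v\|^2=1+\widetilde O(u),\qquad \beta v=w+\widetilde O(u\|w\|). \tag{2.1}$$

**Tridiagonal solves.** A $k\times k$ tridiagonal system is solved backward stably in $O(k)$ operations, for example by Gaussian elimination with partial pivoting [5, ch. 9].

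All of these bounds are relative, as is hypothesis (2.3) below. They remain valid if we multiply $P$ by a positive scalar and rescale the intermediate quantities accordingly, which leaves the iterates $x_i$ unchanged. We may thus assume $\|B\|=1$. Since $P=B^{-1}A$, we then have

$$\|B^{-1}\|\le C,\qquad C^{-2}I\preceq M\preceq I,\qquad \|P\|\le C\|A\|,\qquad \|P^{-1}\|\le\|A^{-1}\|. \tag{2.2}$$

### 2.2. Main results

We analyze the two algorithms of [6]. The first accepts any inner solver.

> **Algorithm 1** (meta-solver). Set $x_0\gets0$. For $i=0,\dots,t-1$:
>
> 1. $c\gets P^{-\top}(A^\top(b-Ax_i))$.
> 2. $y\gets$ the output of an inner solver for $My=c$.
> 3. $x_{i+1}\gets x_i+P^{-1}y$.

From now on, symbols such as $x_i$ denote the computed quantities.

**Theorem 2.1** (Meta-solver). *Make the assumptions of section 2.1. Suppose that, on input $c$, the inner solver returns $y$ with*

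$$\|y-M^{-1}c\|\lesssim\kappa u\,\|M^{-1}\|\,\|c\|. \tag{2.3}$$

*Then there is a prefactor $p\lesssim1$ such that*

$$\frac{\|b-Ax_i\|}{\|A\|\|x\|}\le2pu+(p\kappa u)^i\quad\text{for all }i\ge0. \tag{2.4}$$

*Moreover, $x_t$ is a backward stable solution whenever*

$$t\ge t_*:=\left\lceil\frac{2\log(1/u)}{\log(1/(\kappa u))}\right\rceil.$$

Under the scaling used in [6], the factor $\|M^{-1}\|$ is of constant size, so (2.3) is the hypothesis made there.

> **Algorithm 2** (Lanczos with at most $q$ iterations and no reorthogonalization). If $c=0$, return $0$. Otherwise set $\gamma\gets\|c\|$, $v_1\gets c/\gamma$, $v_0\gets0$, and $\beta_1\gets0$. For $j=1,\dots,q$:
>
> 1. $w_j\gets P^{-\top}(A^\top(A(P^{-1}v_j)))-\beta_jv_{j-1}$.
> 2. $\alpha_j\gets v_j^\top w_j$.
> 3. $w_j'\gets w_j-\alpha_jv_j$ and $\beta_{j+1}\gets\|w_j'\|$.
> 4. If $\beta_{j+1}=0$, leave the loop. Otherwise $v_{j+1}\gets w_j'/\beta_{j+1}$.
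>
> Let $k$ be the last value of $j$, and let $V=[v_1\ \cdots\ v_k]$. Let $T$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_2,\dots,\beta_k$. Return $y\gets\gamma V(T^{-1}e_1)$.

If $\beta_{k+1}=0$, we let $v_{k+1}$ be any unit vector for the purposes of the analysis.

**Theorem 2.2** (Meta-solver with Lanczos). *Make the assumptions of section 2.1. Algorithm 2 satisfies (2.3) for any $q=O(\log(1/u))$ with*

$$q\ge q_*:=1+\bigl\lceil4C^2\log(1/(\kappa u))\bigr\rceil.$$

*Consequently, Algorithm 1 with this inner solver, $t=t_*$, and $q=q_*$ is backward stable. It takes $O(\log(1/u))$ Lanczos iterations in total. It uses $O(\log(1/u))$ applications of each of $A$, $A^\top$, $P^{-1}$, and $P^{-\top}$, and $O(n\log(1/u))$ other operations.*

### 2.3. Roadmap

Theorem 2.1 follows from two lemmas.

**Lemma 2.3** (Operators in pairs). *The computed value of $A(P^{-1}z)$ is $(B+\widetilde O(\varepsilon))z$. This remains true if the multiplication by $A$ is exact. The computed value of $P^{-\top}(A^\top z)$ is $(B^\top+\widetilde O(\varepsilon))z$.*

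**Lemma 2.4** (One refinement step). *Under (2.3), the exact residuals $r_i=b-Ax_i$ of the computed iterates satisfy*

$$\|r_{i+1}\|\lesssim\varepsilon\|r_i\|+u\|A\|\|x\|.$$

Theorem 2.2 needs two more. Let $H$ be symmetric and $k\lesssim1$. We say that vectors $v_0,\dots,v_{k+1}$ and real scalars $\alpha_j,\beta_j$ satisfy the *local relations for $H$* if $v_0=0$, $\beta_1=0$, all the scalars are $\widetilde O(1)$, and

$$Hv_j=\beta_jv_{j-1}+\alpha_jv_j+\beta_{j+1}v_{j+1}+\widetilde O(\varepsilon)\qquad(1\le j\le k), \tag{2.5}$$

$$\|v_j\|^2=1+\widetilde O(\varepsilon)\qquad(1\le j\le k+1), \tag{2.6}$$

$$\beta_{j+1}v_j^\top v_{j+1}=\widetilde O(\varepsilon)\qquad(1\le j\le k). \tag{2.7}$$

The $\beta_j$ may have either sign.

**Lemma 2.5** (Local relations). *If $q\lesssim1$, the quantities computed by Algorithm 2 satisfy the local relations for $M$.*

**Lemma 2.6** (Positivity). *Let $H$ be positive definite with $\|H^{-1}\|\lesssim1$. If the local relations for $H$ hold, then the $k\times k$ tridiagonal matrix $T$ formed from their coefficients is positive definite.*

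### 2.4. Proof of Lemma 2.3

Let $\Delta_1$ and $\Delta_2$ be the backward errors in $A$ and $P$. By (2.2), both $\Delta_1P^{-1}$ and $\Delta_2P^{-1}$ are $\widetilde O(\varepsilon)$. Hence

$$(A+\Delta_1)(P+\Delta_2)^{-1}=(B+\Delta_1P^{-1})(I+\Delta_2P^{-1})^{-1}=B+\widetilde O(\varepsilon).$$

This is the first claim. The second is the case $\Delta_1=0$, and the third follows by transposing. ∎

### 2.5. Proof of Lemma 2.4

Put $E=\varepsilon\|r_i\|+u\|A\|\|x\|$. Since $x_i=x-A^{-1}r_i$, we have $u\|A\|\|x_i\|\le E$. The computed residual is therefore $\widehat r=r_i+\widetilde O(E)$, and $\varepsilon\|\widehat r\|\lesssim E$.

Let $d$ be the computed value of $P^{-1}y$. Lemma 2.3, hypothesis (2.3), and the identity $M^{-1}B^\top=B^{-1}$ give, in turn,

$$c=B^\top\widehat r+\widetilde O(\varepsilon\|\widehat r\|),\qquad y=B^{-1}\widehat r+\widetilde O(\varepsilon\|\widehat r\|),\qquad Ad=\widehat r+\widetilde O(\varepsilon\|\widehat r\|).$$

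Thus $Ad=r_i+\widetilde O(E)$, and so $u\|A\|\|d\|\le\varepsilon\|Ad\|\lesssim E$. Including the error in the addition $x_i+d$, we obtain

$$r_{i+1}=r_i-Ad+\widetilde O\bigl(u\|A\|(\|x_i\|+\|d\|)\bigr)=\widetilde O(E).\qquad∎$$

### 2.6. Proof of Theorem 2.1

Let $p\ge1$ be the prefactor in Lemma 2.4. Since $\varepsilon\ll1$, we may assume $6p^2\varepsilon\le1$. Starting from $\|r_0\|\le\|A\|\|x\|$, iterate the lemma and sum the geometric series with ratio $p\varepsilon\le\frac12$. This gives (2.4).

For $t\ge t_*$, we have $(p\varepsilon)^t\le\varepsilon^{t/2}\le u$, so $\|r_t\|\le3pu\|A\|\|x\|$. It follows that $\|x-x_t\|\le3p\varepsilon\|x\|\le\|x\|/2$, and hence $\|x\|\le2\|x_t\|$. The matrix $\Delta A=r_tx_t^\top/\|x_t\|^2$ then satisfies $(A+\Delta A)x_t=b$ and $\|\Delta A\|\le6pu\|A\|$. ∎

### 2.7. Proof of Lemma 2.5

Relation (2.6) is part of (2.1). By Lemma 2.3, the computed product with $M$ in line 1 is $Mv_j+\widetilde O(\varepsilon)$. The bounds for vector arithmetic now give

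$$w_j=Mv_j-\beta_jv_{j-1}+\widetilde O(\varepsilon(1+\beta_j)),\qquad \alpha_j=v_j^\top w_j+\widetilde O(u\|w_j\|), \tag{2.8}$$

$$\beta_{j+1}v_{j+1}=w_j-\alpha_jv_j+\widetilde O(u\|w_j\|)=(I-v_jv_j^\top)w_j+\widetilde O(u\|w_j\|). \tag{2.9}$$

We have $\|M\|=1$, and $\|I-v_jv_j^\top\|\le1$ because $\|v_j\|^2\le2$. Taking norms in (2.8) and (2.9) gives $\beta_{j+1}\le(1+\eta)(1+\beta_j)$ for some $\eta\lesssim\varepsilon$ independent of $j$. Since $k\eta\ll1$, we get

$$\beta_{j+1}\le j(1+\eta)^j\le2k.$$

Thus $\beta_{j+1}$, $w_j$, and $\alpha_j$ are all $\widetilde O(1)$, and every error term in (2.8) and (2.9) is $\widetilde O(\varepsilon)$.

Substituting for $w_j$ in (2.9) gives (2.5). Multiplying (2.9) by $v_j^\top$ gives (2.7), because $v_j^\top(I-v_jv_j^\top)=(1-\|v_j\|^2)v_j^\top$. ∎

### 2.8. Proof of Lemma 2.6

Write $\langle y,z\rangle=y^\top H^{-1}z$ and $s_j=\langle v_j,v_j\rangle$. For $0\le j\le k$, define

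$$h_j=\tfrac12-\beta_{j+1}\langle v_j,v_{j+1}\rangle,\qquad g_j=|\beta_{j+1}|\sqrt{s_js_{j+1}}.$$

All of these numbers are $\widetilde O(1)$. Also $h_0=\frac12$, $g_0=0$, and $s_j>0$ for $j\ge1$.

*The conserved quantity.* Take the $\langle\cdot,\cdot\rangle$ inner product of (2.5) with $v_j$. The left side becomes $\|v_j\|^2$, so (2.6) gives

$$\alpha_js_j=h_{j-1}+h_j+\widetilde O(\varepsilon). \tag{2.10}$$

Next, take the inner product of (2.5) with $\beta_{j+1}v_{j+1}-\beta_jv_{j-1}$. The left side is $\widetilde O(\varepsilon)$ by (2.7). On the right, the two terms containing $\langle v_{j-1},v_{j+1}\rangle$ cancel, which leaves

$$\beta_{j+1}^2s_{j+1}-\beta_j^2s_{j-1}=\alpha_j(h_j-h_{j-1})+\widetilde O(\varepsilon). \tag{2.11}$$

Multiply (2.11) by $s_j$ and substitute (2.10):

$$g_j^2-g_{j-1}^2=h_j^2-h_{j-1}^2+\widetilde O(\varepsilon).$$

Summing at most $k\lesssim1$ of these equations, we obtain

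$$h_j^2-g_j^2=\tfrac14+\widetilde O(\varepsilon)\ge\tfrac15\qquad(0\le j\le k). \tag{2.12}$$

*Diagonal dominance.* The Cauchy–Schwarz inequality and (2.12) give $|h_j-\frac12|\le g_j<|h_j|$. So $h_j$ is closer to $\frac12$ than to $0$, and in particular it is positive. Therefore

$$h_j-g_j=\frac{h_j^2-g_j^2}{h_j+g_j}\ge\frac1{10h_j}>0.$$

Let $S=\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_k})$. Row $j$ of $STS$ has diagonal entry $\alpha_js_j$, and the magnitudes of its other entries sum to at most $g_{j-1}+g_j$. By (2.10),

$$\alpha_js_j-g_{j-1}-g_j=(h_{j-1}-g_{j-1})+(h_j-g_j)+\widetilde O(\varepsilon)\ge\frac1{10h_j}+\widetilde O(\varepsilon)>0.$$

The last step holds because $h_j\lesssim1$ and $\varepsilon\ll1$. By Gershgorin's theorem, $STS$ is positive definite, and hence so is $T$. ∎

### 2.9. Proof of Theorem 2.2

Let $c\ne0$, and set $\sigma=1/(2C^2)$.

*The spectrum of $T$.* By Lemma 2.5, the computed vectors satisfy the local relations for $M$. They therefore satisfy the local relations for $M-\sigma I$, with coefficients $\alpha_j-\sigma$ and $\beta_j$. They also satisfy them for $2I-M$, with coefficients $2-\alpha_j$ and $-\beta_j$. Both matrices are $\succeq\sigma I$ by (2.2). Two applications of Lemma 2.6 give

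$$\sigma I\prec T\prec2I. \tag{2.13}$$

*The corner entry.* Let $z=T^{-1}e_1$, so $\|z\|\le2C^2$. The matrix $N=I-T/2$ satisfies $\|N\|\le1-\sigma/2$, so $T^{-1}=\frac12\sum_{m\ge0}N^m$. Since $N$ is tridiagonal, $e_k^\top N^me_1=0$ for $m<k-1$. Hence

$$|z_k|\le\frac12\sum_{m\ge k-1}\Bigl(1-\frac\sigma2\Bigr)^m=2C^2\Bigl(1-\frac1{4C^2}\Bigr)^{k-1}. \tag{2.14}$$

If $k=q\ge q_*$, the right side is at most $2C^2\varepsilon$. If $k<q$, then $\beta_{k+1}=0$. In both cases $\beta_{k+1}z_k=\widetilde O(\varepsilon)$.

*The output.* In matrix form, (2.5) reads $MV=VT+\beta_{k+1}v_{k+1}e_k^\top+\widetilde O(\varepsilon)$. Multiplying by $z$ gives

$$MVz=v_1+\beta_{k+1}z_kv_{k+1}+\widetilde O(\varepsilon)=v_1+\widetilde O(\varepsilon).$$

By (2.13), the backward stable tridiagonal solve returns $z+\widetilde O(u)$. The entries of $V$ are $\widetilde O(1)$, so the computed output is $y=\gamma Vz+\widetilde O(u\gamma)$. By (2.1), $\gamma\lesssim\|c\|$ and $\gamma v_1=c+\widetilde O(u\|c\|)$. Thus $My=c+\widetilde O(\varepsilon\|c\|)$, which implies (2.3). Backward stability now follows from Theorem 2.1.

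*The cost.* Since $1\le\log(1/\varepsilon)\le\log(1/u)$, we have

$$t_*\le\frac{3\log(1/u)}{\log(1/\varepsilon)},\qquad q_*\le6C^2\log(1/\varepsilon),\qquad t_*q_*\le18C^2\log(1/u).$$

Each refinement step applies each operator at most $q_*+1$ times and performs $O(nq_*)$ other operations. The stated counts follow. ∎

**Remark 2.7** (Dependence on $C$). The same argument also gives the familiar iteration count that is linear in $C$. If $\phi$ is a polynomial of degree at most $k-1$ with $\phi(0)=1$, then tridiagonality gives $z_k=e_k^\top T^{-1}\phi(T)e_1$. Taking $\phi$ to be the scaled Chebyshev polynomial for $[\sigma,2]$ improves (2.14) to

$$|z_k|\le4C^2\Bigl(\frac{2C-1}{2C+1}\Bigr)^{k-1}\le4C^2e^{-(k-1)/C}.$$

So Theorem 2.2 also holds with $q_*=1+\lceil C\log(1/(\kappa u))\rceil$.
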